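# The Price of the Grouping Effect in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference-of-convex elastic net (DCEN) was designed to recover sparse signals better than $\ell_1$ minimization while grouping correlated variables. This work asks whether any penalty can do both. We consider all nonnegative lower semicontinuous penalties that admit matching coefficients on columns that agree up to sign. Convexity, separability and symmetry are not assumed. For every matrix with $n$ columns, we prove that if such a penalty recovers all $s$-sparse vectors with noise amplification $K$, then basis pursuit recovers all vectors with $s-O(\mathrm{Ack}^{-1}(nK))$ nonzero entries, where $\mathrm{Ack}^{-1}$ is the inverse Ackermann function. This order is attained: we construct a Lipschitz penalty that groups strongly correlated columns exactly and stably recovers all $s$-sparse vectors from $2s$ Gaussian measurements. Consequently, between $2s$ measurements and the Donoho–Tanner curve, the least noise amplification compatible with grouping is $\mathrm{Ack}(\Theta(n))$, whereas without grouping it is bounded.

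## I. Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from data $b\approx Ax$, where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$. Given a penalty $R$, one solves either

$$\min_z\ \tfrac12\|Az-b\|_2^2+\lambda R(z) \tag{1}$$

or

$$\min_z\ R(z)\quad\text{s.t.}\quad \|Az-b\|_2\le\tau. \tag{2}$$

Basis pursuit (BP) is (2) with $R=\|\cdot\|_1$ and $\tau=0$ [2], [3]. For Gaussian matrices its success is governed by the Donoho–Tanner curve [4], [5]. Nonconvex measures such as $\ell_q$ [6] and $\ell_1-\ell_2$ [7] were introduced to succeed where BP fails.

A second line of work concerns correlated columns. The elastic net [8] gives close coefficients to close columns, up to a sign when the correlation is negative. This is the *grouping effect*. OSCAR and the ordered weighted $\ell_1$ norms make such coefficients exactly equal [9], [10]. Hybrid penalties aim at both goals. One is the Mnet [11]. Another is the DCEN of Yu and Huang [1],

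$$r(x)=\gamma(\|x\|_1-\alpha\|x\|_2)+(1-\gamma)\|x\|_2^2,\qquad \alpha,\gamma\in(0,1).$$

Recovery guarantees for $r$ are given in [1], and its grouping is examined numerically. The design of DCEN raises a question that does not appear to have been studied: *how much better than BP can a penalty with the grouping effect be?*

The closest known limits assume convexity. Celentano and Montanari [12] bound the performance of convex penalties under Gaussian designs. Traonmilin, Gribonval and Vaiter [13] show that $\ell_1$ is the best convex regularizer for criteria based on the restricted isometry property. Grouping constrains a penalty far less than convexity does, since it only compares the value at a point with the value after two coordinates are averaged. Repeated averaging has been studied for water tanks [14] and droplet mixing [15], [16], but, to our knowledge, not as an obstruction to sparse recovery.

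The answer involves the Ackermann hierarchy. For integers $k,t\ge1$, let

$$F_1(t)=2t,\qquad F_{k+1}(t)=F_k^{(t)}(1),\qquad \mathrm{Ack}(k)=F_k(3),$$

where the superscript denotes iteration. Let $\mathrm{Ack}^{-1}(t)=\min\{k\ge1:\mathrm{Ack}(k)\ge t\}$. The function $\mathrm{Ack}$ outgrows every primitive recursive function, and $\mathrm{Ack}(5)$ is already a tower of $65536$ twos. We use the elementary facts that $F_k(t)$ is nondecreasing in both arguments, $F_2(t)=2^t$, $F_k(1)=2$, $F_k(2)=4$, and

$$F_{k+1}(t)=F_k(F_{k+1}(t-1))\ge F_k(t+1)\qquad(t\ge3). \tag{3}$$

The contributions are the following.

(i) DCEN groups identical columns only outside a critical radius, and beyond that radius its uniform recovery is no better than that of BP (Proposition 4).

(ii) On every matrix, a grouping penalty with noise amplification $K$ gains at most $640(\mathrm{Ack}^{-1}(nK)+32)$ nonzero entries over BP (Theorem 9).

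(iii) There is a grouping penalty that stably recovers all $s$-sparse vectors from $2s$ Gaussian measurements (Theorem 13).

(iv) Between $2s$ measurements and the Donoho–Tanner curve, the optimal noise amplification of grouping penalties is $\mathrm{Ack}(\Theta(n))$. Hence (ii) is sharp up to a constant factor (Theorem 14).

Section II characterizes grouping and treats DCEN. Section III proves the recovery limit, and Section IV constructs the matching penalty. Section V combines the two for Gaussian matrices, and Section VI concludes.

## II. Grouping Properties of Penalties

Throughout, $n\ge2$, and a *penalty* is a lower semicontinuous function $R:\mathbb R^n\to[0,\infty)$. We write $\Sigma_s$ for the set of vectors with at most $s$ nonzero entries and $\|A\|$ for the spectral norm. The vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. A program *recovers* $x$ if $x$ is its unique solution for the data $Ax$.

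**Definition 1.** A penalty is *grouping* if, for all $A$, $b$, $\lambda>0$, $i\ne j$ and $\sigma\in\{\pm1\}$ with $a_i=\sigma a_j$, problem (1) has a solution with $z_i=\sigma z_j$.

This is a very weak form of the grouping effect. It concerns only duplicated columns and only one solution, so even the LASSO satisfies it.

**Definition 2.** Let $A\ne0$ and $K\ge1$. A penalty is *$K$-stable* on a set $\mathcal X$ if, whenever $x\in\mathcal X$ and $\|b-Ax\|_2\le\tau$, problem (2) has a solution and every solution $\hat x$ satisfies $\|\hat x-x\|_2\le K\tau/\|A\|$.

This is the stability notion of [1], [2], normalized by $\|A\|$. We call $K$ the noise amplification.

We refer to coordinates as *cells*. The *pair move* $P_{ij}^\sigma$ is the orthogonal projection onto the hyperplane $\{x_i=\sigma x_j\}$. Thus $P_{ij}^+$ averages two cells, and $P^-_{ij}P^+_{ij}$ sets both to zero. In particular, a cell can be *erased* with the help of any zero cell. A *block move* replaces the entries in a set of cells by their mean. We write $x\to z$ if finitely many pair and block moves take $x$ to $z$.

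**Lemma 3.** *If $R$ is grouping and $x\to z$, then $R(z)\le R(x)$. Conversely, a coercive penalty that no pair move increases is grouping.*

*Proof.* Let $P=P_{ij}^\sigma$, and define $A$ by $Az=(z_i+\sigma z_j,(z_l)_{l\ne i,j})$. Then $a_i=\sigma a_j$, $AP=A$, and $A$ is injective on the range of $P$. For $b=Ax$, grouping gives solutions $z_\lambda=Pz_\lambda$ with

$$\tfrac12\|A(z_\lambda-Px)\|_2^2+\lambda R(z_\lambda)\le\lambda R(x).$$

Hence $R(z_\lambda)\le R(x)$, and $z_\lambda$ converges to $Px$ as $\lambda\downarrow0$. Lower semicontinuity gives $R(Px)\le R(x)$.

For a block $S$, consider the closed set of all $z$ with $R(z)\le R(x)$ that agree with $x$ off $S$ and have the same sum on $S$. It is mapped into itself by $P_{ij}^+$ for $i,j\in S$. An element of least Euclidean norm is therefore constant on $S$, so it is the result of the block move.

For the converse, $a_i=\sigma a_j$ implies $AP=A$, so $P$ maps solutions of (1) to solutions. ∎

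Put $r_0=\alpha\gamma/(2(1-\gamma))$. Completing the square gives

$$r(x)=\gamma\|x\|_1+(1-\gamma)\big[(\|x\|_2-r_0)^2-r_0^2\big]. \tag{4}$$

**Proposition 4.** *Let $R=r$. Then the following statements hold.*

*(a) The penalty $r$ is not grouping.*

*(b) If $a_i=a_j$ and $x$ solves (1), then $x_i=x_j$ when $\|x\|_2>r_0$, and $x_ix_j\le0$ when $\|x\|_2<r_0$.*

*(c) If, for some $t>r_0$, problem (2) with $\tau=0$ recovers every $x\in\Sigma_s$ with $\|x\|_2=t$, then BP recovers all of $\Sigma_s$.*

*Proof.* (a) By (4), $P_{12}^+$ increases $r$ at $r_0e_1$.

(b) Moving along $e_i-e_j$ does not change $Ax$. If $\|x\|_2>r_0$ and $x_i\ne x_j$, a small step towards $P_{ij}^+x$ lowers $\|x\|_2$ without raising $\|x\|_1$. If $\|x\|_2<r_0$ and $x_ix_j>0$, a small step in a suitable direction raises $\|x\|_2$ and preserves $\|x\|_1$. Both steps lower (4).

(c) Otherwise the null space property [3] fails. There are then $h\in\ker A\setminus\{0\}$ and $S$ with $|S|\le s$ and $\|h_S\|_1\ge\|h_{S^c}\|_1$. Scale $h$ so that $\|h_S\|_2=t$. For small $\eta>0$, the vector $z=h_S-\eta h$ satisfies $Az=Ah_S$, $\|z\|_1\le\|h_S\|_1$ and $r_0<\|z\|_2<t$. Thus $r(z)<r(h_S)$, a contradiction. ∎

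The next section shows that no redesign of the penalty escapes this conflict at a reasonable cost.

## III. Recovery Limits of Grouping Penalties

### A. Approximation by averaging

We first show that a mass held in one cell can be distributed over many cells with great accuracy and little loss.

For $k\ge0$, let $V_k$ be the set of numbers $v$ such that pair moves alone take $e_1$ to $ve_2$ in $\mathbb R^{2k+3}$. The first level of the next construction resembles binary dilution [16]. The nesting was suggested by fusible numbers [17].

**Lemma 5.** *For integers $k,t\ge1$ and $0\le w\le\frac12 4^{-t}$, there is $v\in V_k$ with $0\le w-v\le\frac12 4^{-F_k(t)}$.*

*Proof.* Clearly $0\in V_k\subseteq V_{k+1}$. Repeatedly averaging cells 1 and 2 and erasing cell 1 shows that $2^{-j}\in V_0$ for all $j\ge1$. We claim that

$$v_1,\dots,v_T\in V_k\quad\Longrightarrow\quad 2^{-T-1}(v_1+\dots+v_T)\in V_{k+1}. \tag{5}$$

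Use an input cell holding 1, an output cell holding 0, and $2k+3$ inner cells holding 0. In round $i$, average the input with an inner cell, so that both hold $2^{-i}$. By linearity, the inner cells can turn this into a single entry $2^{-i}v_i$. Average that entry with the output, and then erase it. After $T$ rounds the output holds

$$\sum_{i=1}^T2^{-(T-i+1)}2^{-i}v_i=2^{-T-1}\sum_{i=1}^Tv_i.$$

Erasing the input proves (5).

For $k=1$, take $T=2t$, so that $2^{T+1}w\le1$. From any number in $[0,1]$ one can subtract an element of $V_0$ and leave a nonnegative remainder at most half as large. After $T$ subtractions from $2^{T+1}w$, the remainder is at most $4^{-t}$. By (5), the error in $w$ is at most $\frac12 4^{-2t}$.

Assume the statement for $k$. For $t\le2$ it holds for $k+1$ because $F_{k+1}(t)=F_k(t)$. For $t\ge3$, take $T=t$, so that $2^{T+1}w\le\frac12 4^{-1}$. Apply the induction hypothesis to this number and then to each successive remainder, $t$ times in all. The last remainder is at most $\frac12 4^{-F_k^{(t)}(1)}$, and (5) completes the induction. ∎

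For the rest of this section, put

$$p=64(k+32),\qquad \varepsilon=4^{-\mathrm{Ack}(k)}\qquad(k\ge1).$$

The moves in Lemma 5 discard mass. The next lemma simulates them without loss.

**Lemma 6.** *Suppose that each of $p$ cells $W$ holds $c$, and that a further cell $j$ holds $f$. Let $\frac1{80p}\le\theta\le\frac{16}p$. Then moves on $W\cup\{j\}$ that preserve the sum lead to a state that is constant on $W$ and in which $j$ holds $c+\theta'(f-c)$, where $|\theta'-\theta|\le\varepsilon/8$.*

*Proof.* We use only averages, so we may assume $c=0$ and $f=1$. Let $d=\lceil 2/(p\theta)\rceil\le160$. Then $d\theta\in[2/p,16/p]$. Let $q$ be an integer nearest to $1/(2d\theta)$, so that $2k+64\le q\le p/4$. With $\mu=1/(2qd)$, we have

$$\theta=\mu(1+w),\qquad |w|\le d\theta\le\tfrac1{128}=\tfrac12 4^{-3}.$$

Average $j$ with $d-1$ zero cells. Then average $j$ with $q-1$ new zero cells, which gives $q$ cells holding $2\mu$. Set aside one of these other than $j$, and average the remaining $q-1$ with $q-1$ new zero cells. Take one more zero cell. So far $d+2q-2\le p$ cells of $W$ have been used. We now have a pair holding $(2\mu,0)$, and $2q-2\ge4k+4$ cells, including $j$, holding $\mu$.

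Represent a virtual cell of value $u$ by a plus cell holding $\mu(1+u)$ and a minus cell holding $\mu(1-u)$. A virtual move $P^+$ is performed by averaging plus with plus and minus with minus. A virtual move $P^-$ is performed by averaging each plus cell with the other minus cell.

The available cells represent $e_1\in\mathbb R^{2k+3}$. Make $j$ the plus or minus cell of virtual cell 2, according to the sign of $w$. Lemma 5 with $t=3$, applied to $|w|$, brings $j$ within $\mu\varepsilon/2\le\varepsilon/8$ of $\theta$. Finally, average $W$. ∎

The following is the construction behind Kraft's inequality.

**Lemma 7.** *Let $L>0$ and $\mathcal D=\{L2^{-l}:l\in\mathbb Z\}$. Suppose that $f$ has entries in $\mathcal D\cup\{0\}$, that $\|f\|_1<L$, and that $f$ vanishes at a cell $o$ and at two other cells. Then $Le_o\to f$.*

*Proof.* The two spare cells allow any other cell to be halved or erased. Place a sufficiently small element of $\mathcal D$ at $o$, to be erased at the end. It now suffices to treat $f_o>0$ and $\|f\|_1\le L$, which we do by induction on the size of the support.

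If the support is $\{o\}$, halve repeatedly. Otherwise let $f_i\ge f_j$ be the two smallest positive entries. Both $\|f\|_1-f_j$ and $L$ are multiples of $f_i$, and the former is smaller, so $\|f\|_1-f_j+f_i\le L$. Replace these two entries by $2f_i$ and $0$, placing $2f_i$ at $o$ if $o\in\{i,j\}$. The new vector is reachable by induction. Average cells $i$ and $j$, and halve $j$ as often as needed. ∎

**Lemma 8 (Transfer).** *Partition the cells into $\{o\}$, $W$ and $J$, with $|W|=p$ and $|J|\le\mathrm{Ack}(k)$. Let $y$ be supported on $J$ with entries in $[0,1]$, and let $L\ge\|y\|_1+10p-1$. Then $Le_o\to y'$ for some $y'$ supported on $J$ with $\|y'-y\|_\infty\le\varepsilon$.*

*Proof.* The case $y=0$ is trivial. Ignore the zero targets and order the others as $y_1\ge\dots\ge y_N>0$. We will use Lemma 7 to load one cell of $W$ with a value $f_0$ and each cell $j$ with a value $f_j$. We first define these loads, by describing the moves that follow the loading.

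The cells $W$ form a pool with a common level $c$, which follows the targets as in sigma-delta quantization. Put $\beta=1+8/p$. Call the pool *ready for $j$* if

$$\frac{y_j}{10p}\le|c-y_j|\le\frac{8y_j}p.$$

*Draining.* Erasing one pool cell with the help of $o$ and averaging the pool multiplies $c$ by $1-1/p$. If $c>\beta y_j$, repeat this until $c\le\beta y_j$. Then $c>(1-1/p)\beta y_j\ge(1+6/p)y_j$, so the pool is ready for $j$. To start, take $f_0\in\mathcal D\cap[2p,4p)$, average the pool, and drain it in this way for $j=1$.

*Serving cell $j$.* Suppose that the pool is ready for $j$, and let $g\in\mathcal D\cap[2y_j,4y_j)$. We allow two loads:

$$f_j\in\{g,2g\}\ \text{ if }c<y_j,\qquad f_j\in\{0,g/8\}\ \text{ if }c>y_j.$$

In each case $f_j-c$ has the sign of $y_j-c$, and $y_j/2\le|f_j-c|\le8y_j$. Hence Lemma 6 applies with $\theta=(y_j-c)/(f_j-c)$. It leaves a value $y_j'$ in cell $j$ and a pool level $c'$ with

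$$|y_j'-y_j|\le\varepsilon y_j,\qquad c'=c+(f_j-y_j')/p.$$

If $c<y_j$, then $0\le f_j-y_j'\le(7+\varepsilon)y_j$. If $c>y_j$, then $(\frac12-\varepsilon)y_j\le y_j'-f_j\le(1+\varepsilon)y_j$. In both cases

$$(1-8/p)y_j\le c'\le\beta y_j-\frac{y_j}{3p}. \tag{6}$$

*Passing to cell $j+1$.* The two allowed loads give levels $c'$ that differ by at least $(\frac14-2\varepsilon)y_j/p\ge y_j/(5p)$. For $j<N$, choose $f_j$ so that $|c'-y_{j+1}|\ge y_j/(10p)$. For $j=N$, choose either load.

If $c'\le\beta y_{j+1}$, the pool is ready for $j+1$ by (6). Otherwise we drain it. In that case, with $\Delta_j=y_j-y_{j+1}$, inequality (6) gives $y_j/p<3\beta\Delta_j$. Draining therefore lowers the level by at most

$$\beta y_j-(1-1/p)\beta y_{j+1}\le\beta\Delta_j+\beta y_j/p\le5\Delta_j.$$

*Total load.* Since $\sum_j\Delta_j\le1$, the mass drained after the initial draining is at most $5p$. The pool level is at least $y_1$ before cell 1 is served, and at most $\beta y_1$ after cell $N$ is served. The pool thus gains mass at most 8. Serving preserves mass and $\varepsilon N\le1$, so

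$$f_0+\sum_{j=1}^Nf_j\le4p+(\|y\|_1+1)+5p+8<L.$$

The loads depend only on $L$ and $y$, and cell $j$ is not touched before it is served. We may therefore create all the loads first by Lemma 7, perform the moves above, and finally erase the pool. ∎

### B. Stable recovery implies recovery by basis pursuit

**Theorem 9.** *Let $R$ be a grouping penalty, $A\ne0$, $K\ge1$ and $\bar x\in\mathbb R^n$. Put*

$$\nu=640\big(\mathrm{Ack}^{-1}(nK)+32\big).$$

*Let $\mathcal X$ be the set of all $x$ such that $\operatorname{sign}x_i\in\{0,\operatorname{sign}\bar x_i\}$ for all but at most $\nu$ indices. If $R$ is $K$-stable on $\mathcal X$, then BP recovers $\bar x$.*

*In particular, if $s\ge\nu$ and $R$ is $K$-stable on $\Sigma_s$, then BP recovers every vector in $\Sigma_{s-\nu}$.*

*Proof.* Normalize $\|A\|=1$ and take $k=\mathrm{Ack}^{-1}(nK)$. Then $\nu=10p$, $n\le\mathrm{Ack}(k)$ and $nK\varepsilon<1$.

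Suppose that BP does not recover $\bar x$. Then some $h\in\ker A\setminus\{0\}$ satisfies $\|\bar x-h\|_1\le\|\bar x\|_1$, and hence

$$\sum_{\bar x_i\ne0}\operatorname{sign}(\bar x_i)h_i\ge\sum_{\bar x_i=0}|h_i|.$$

The set $S=\{i:\bar x_ih_i>0\}$ therefore satisfies $\|h_S\|_1\ge\|h_{S^c}\|_1$, and in particular it is nonempty.

Let $U\subseteq S^c$ index the $\min\{\nu,|S^c|\}$ largest entries of $|h|$ outside $S$, and let $J=S^c\setminus U$. If $h_J=0$, then $h$ and $0$ both lie in $\mathcal X$ and have the same measurements. This contradicts stability at $\tau=0$. So we may scale $h$ to have $\|h_J\|_\infty=1$. Then $|U|=10p$, and $|h_i|\ge1$ on $U$.

Changing the signs of coordinates in $A$, $R$, $\bar x$ and $h$ simultaneously preserves all hypotheses. We may thus assume that $h>0$ on $S$ and $y:=-h_J\ge0$. Then

$$L_0:=\|h_S\|_1\ge\|y\|_1+10p.$$

Fix $o\in S$, put $\tau=\varepsilon\sqrt n$ and $I=[L_0-1,L_0+1]$, and define for $L\in I$

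$$x(L)=h_{S\cup U}+L\mathbf 1_{S\setminus\{o\}}\in\mathcal X,\qquad \Omega_L=\{z:\|A(z-x(L))\|_2\le\tau\}.$$

The union $\Omega=\bigcup_{L\in I}\Omega_L$ is closed. By stability, $R$ attains its minimum on each $\Omega_L$ within distance $K\tau$ of $x(L)$. These minimizers lie in a bounded set, so lower semicontinuity gives a minimizer $\hat x$ of $R$ on $\Omega$. Choose $L$ with $\hat x\in\Omega_L$. Then $\|\hat x-x(L)\|_2\le K\tau$.

The mean of $\hat x$ on $S$ is

$$L'=\frac{(|S|-1)L+L_0+\xi}{|S|},\qquad |\xi|\le\sqrt n\,K\tau=nK\varepsilon<1.$$

Hence $L'\in I$. Averaging $S$ and erasing the other cells gives $\hat x\to L'\mathbf 1_S$. Now apply Lemma 8 to $o$, $J$ and any $W\subset U$ with $|W|=p$. It gives

$$\hat x\to z:=L'\mathbf 1_{S\setminus\{o\}}+y',\qquad \|y'-y\|_2\le\tau.$$

By construction,

$$z-x(L')=-h+(y'-y). \tag{7}$$

Since $Ah=0$, we have $z\in\Omega_{L'}$. Lemma 3 gives $R(z)\le R(\hat x)$, so $z$ minimizes $R$ on $\Omega$, and hence on $\Omega_{L'}$. Stability yields $\|z-x(L')\|_2\le K\tau<1$. But (7) equals $-h$ on $U$, so its norm is at least 1. This contradiction proves the first statement.

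The second follows because $\bar x\in\Sigma_{s-\nu}$ implies $\mathcal X\subseteq\Sigma_s$. ∎

**Remark 10.** Theorem 9 makes no assumption on the matrix, allows $R$ to depend on it, and concerns global minimizers. The limit is therefore not computational. Unlike the results of [12], [13], it covers nonconvex penalties. The signals $x(L)$ depend on $A$, so it is a worst-case statement, whereas [12] treats a fixed signal distribution.

## IV. A Grouping Penalty for $2s$ Measurements

### A. Long products of pair moves

We use the pairwise part of the OSCAR norm [9],

$$\Phi(x)=\sum_{i<j}\big(|x_i-x_j|+|x_i+x_j|\big),\qquad \|x\|_2\le\Phi(x)\le n^2\|x\|_2.$$

A *word* $M$ is a finite, possibly empty, sequence of pair moves. We also write $M$ for its product. Let $E_M$ be the intersection of its hyperplanes, and let $Q_M$ be the orthogonal projection onto $E_M$. The *rank* of the word is the codimension of $E_M$. Put $\Gamma=2^{n^2}$.

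Trajectories of projections are known to have bounded length under regularity assumptions (see [18]). Here $\Phi$ gives explicit estimates.

**Lemma 11.** *The following statements hold.*

*(a) $\Phi(x)-\Phi(P_{ij}^\sigma x)\ge|x_i-\sigma x_j|\ge\|x-P_{ij}^\sigma x\|_2$.*

*(b) $\|u-Q_Mu\|_2\le\Gamma\,(\Phi(u)-\Phi(Mu))$.*

*(c) If $M$ contains $T$ disjoint segments, each of the same rank as $M$, then $\|M-Q_M\|\le n^2e^{-T/(n^2\Gamma)}$.*

*Proof.* (a) The function $\Phi(x)-|x_i-\sigma x_j|$ is convex and invariant under the reflection in $\{x_i=\sigma x_j\}$. Hence $P_{ij}^\sigma$ does not increase it. Also, $|x_i-\sigma x_j|=\sqrt2\,\|x-P_{ij}^\sigma x\|_2$.

(b) Let $D=\Phi(u)-\Phi(Mu)$, and assume that $M$ is nonempty. By (a), the trajectory from $u$ to $Mu$ has length at most $D$. It meets every hyperplane of the word, so each of them lies within distance $D$ of $u$.

Let the columns of $N$ be a basis of $E_M^\perp$ chosen among the normals $e_i-\sigma e_j$ of these hyperplanes. Then $\|N^\top u\|_2\le\sqrt{2n}\,D$. The positive definite integer matrix $N^\top N$ has determinant at least 1 and trace at most $2n$. Its least eigenvalue is thus at least $(2n)^{1-n}$. Hence $\|u-Q_Mu\|_2\le(2n)^{n/2}D\le\Gamma D$.

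(c) Every move of $M$ preserves $E_M^\perp$ and does not increase $\Phi$. On $E_M^\perp$, part (b) shows that each of the $T$ segments multiplies $\Phi$ by at most $1-1/(n^2\Gamma)$. The claim follows from $M-Q_M=M(\mathrm{Id}-Q_M)$. ∎

Put $G=2^{4n^2}$ and $B=F_{2n}(G)$. The next lemma approximates each word by a short product, with an error that is small compared with the reciprocal of the number of such products. The final count is the usual one for controlled descending sequences [19].

**Lemma 12.** *Every word $M$ can be cut into $\ell\le B$ consecutive blocks, $M=M_1\cdots M_\ell$, so that $M'=Q_{M_1}\cdots Q_{M_\ell}$ satisfies $\|M-M'\|\le2^{-9n^2\ell}$.*

*Proof.* Start with one block. Suppose that the inequality fails for the current $\ell$ blocks. All factors are contractions, so some block satisfies $\|M_i-Q_{M_i}\|>2^{-9n^2\ell}/\ell$. Its rank $\kappa$ is at least 2, since a word of rank at most 1 equals its projection.

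Read this block from one end, repeatedly removing a shortest segment of rank $\kappa$, until the remainder has smaller rank. By Lemma 11(c), the number $T$ of segments satisfies

$$T\le n^2\Gamma\ln\big(n^2\ell\,2^{9n^2\ell}\big)\le8n^4\Gamma\ell.$$

Each segment consists of a word of rank less than $\kappa$ and one further move. So the block can be cut into at most $2T+1$ nonempty blocks of smaller rank. This refinement leaves at most $\ell+2T\le17n^4\Gamma\ell\le G\ell$ blocks. We repeat it until the inequality holds. The process stops because the word is finite.

We claim that a run of refinements that cuts only blocks of rank at most $\kappa$, and starts with at most $\ell$ blocks for some $\ell\ge G$, ends with at most $F_{2\kappa}(\ell)$ blocks. For $\kappa=1$ nothing is cut.

For $\kappa\ge2$, the run creates no block of rank $\kappa$. It therefore consists of at most $\ell$ refinements at rank $\kappa$ and at most $\ell+1$ runs at lower ranks. Since $Gt\le2^t\le F_{2\kappa-2}(t)$ for $t\ge G$, induction bounds the final number of blocks by

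$$F_{2\kappa-2}^{(2\ell+1)}(\ell)\le F_{2\kappa-2}^{(3\ell)}(1)=F_{2\kappa-1}(3\ell)\le F_{2\kappa-1}(F_{2\kappa}(\ell-1))=F_{2\kappa}(\ell).$$

Here we used $3\ell\le2^{\ell-1}$. Taking $\kappa=n$ and $\ell=G$ finishes the proof. ∎

### B. Exact and stable recovery

Let $t_\ell=2^{-6n^2\ell}$ and $\Lambda=n^2+24n^2/t_B$. Define

$$R_s(z)=\Phi(z)+\inf\big\{\Phi(u)+\Lambda\|z-Mu\|_2:\ u\in\Sigma_s,\ M\text{ a word}\big\}. \tag{8}$$

This penalty favors sparse vectors and the vectors obtained from them by pair moves. It depends only on $n$ and $s$. It is Lipschitz, coercive, positively homogeneous and invariant under signed permutations.

**Theorem 13.** *The following statements hold.*

*(a) For all $A$, $b$ and $\lambda>0$, every solution of (1) with $R=R_s$ satisfies $z_i=\sigma z_j$ whenever $\|b\|_2\|a_i-\sigma a_j\|_2<2\lambda$. In particular, $R_s$ is grouping.*

*(b) Let $2\le2s\le m\le n$, and let $A$ have independent standard normal entries. With probability at least $1-2^{-n}$, the penalty $R_s$ is $\mathrm{Ack}(3n+3)$-stable on $\Sigma_s$.*

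*Proof.* (a) The conclusion has the same form as the clustering condition for ordered weighted norms [10]. Let $z$ be a solution, and put $P=P_{ij}^\sigma$ and $g=|z_i-\sigma z_j|$. Since $\|Pz-PMu\|_2\le\|z-Mu\|_2$, the move $P$ does not increase the infimum in (8). Lemma 11(a) then gives $R_s(z)-R_s(Pz)\ge g$, and hence also $R_s(z)\ge g$.

Put $\omega=\|Az-b\|_2$ and $t=\|A(z-Pz)\|_2=\frac g2\|a_i-\sigma a_j\|_2$. Comparing the objective at $z$ with its values at $Pz$ and at $0$ gives $\omega\le\|b\|_2$ and

$$\lambda g\le\tfrac12\big(\min\{\omega+t,\|b\|_2\}^2-\omega^2\big)\le t\|b\|_2.$$

Under the stated condition this forces $g=0$.

(b) For $\ell\ge1$, let $\mathcal V_\ell$ be the family of subspaces $M'\mathbb R^{S}+\mathbb R^{S'}$, where $|S|=|S'|=s$ and $M'$ is a product of $\ell$ projections of the form $Q_M$. There are at most $2^{n^2}$ such projections, so $|\mathcal V_\ell|\le2^{n^2\ell}4^n\le2^{2n^2\ell}$.

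Fix $V\in\mathcal V_\ell$, and let $l\le2s\le m$ be its dimension. In an orthonormal basis, $A|_V$ is an $m\times l$ standard Gaussian matrix. If its least singular value is below $t$, some column lies within $t\sqrt l$ of the span of the others. This event has probability at most $l^{3/2}t\le n^2t$.

Take $t=2^{-5n^2\ell}$ and sum over all $V$ and $\ell$. Markov's inequality also gives $\Pr(\|A\|>2^{n^2})\le n^24^{-n^2}$. The total failure probability is at most $2n^24^{-n^2}\le2^{-n}$. Outside this event,

$$\|Av\|_2\ge t_\ell\|A\|\,\|v\|_2\qquad\text{for all }\ell\ge1\text{ and }v\in V\in\mathcal V_\ell. \tag{9}$$

We show that (9) implies

$$x\in\Sigma_s,\ \ R_s(z)\le R_s(x)\quad\Longrightarrow\quad\|A(z-x)\|_2\ge\tfrac12t_B\|A\|\,\|z-x\|_2. \tag{10}$$

By homogeneity, assume $\|z-x\|_2=1$. Taking $u=x$ and the empty word in (8) gives $R_s(x)\le2\Phi(x)$. Hence there are $u\in\Sigma_s$ and a word $M$ such that $e=z-Mu$ satisfies

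$$\Phi(z)+\Phi(u)+\Lambda\|e\|_2\le2\Phi(x)+n^2.$$

Let $D=\Phi(u)-\Phi(Mu)\ge0$. We have $\Phi(Mu)\ge\Phi(z)-n^2\|e\|_2$ and $\Phi(z)\ge\Phi(x)-n^2$. It follows that

$$D+(\Lambda-n^2)\|e\|_2\le3n^2.$$

Thus $\|e\|_2\le t_B/8$, and Lemma 11(b) gives $\|u-Q_Mu\|_2\le3n^2\Gamma$.

Choose $\ell\le B$ and $M'$ by Lemma 12. Both $M$ and $M'$ fix $Q_Mu$, so

$$\|Mu-M'u\|_2\le3n^2\Gamma\,2^{-9n^2\ell}\le t_\ell/8.$$

The unit vector $z-x$ therefore lies within $t_\ell/4$ of $M'u-x$, which belongs to a member of $\mathcal V_\ell$. By (9),

$$\|A(z-x)\|_2\ge\|A\|\big(t_\ell(1-t_\ell/4)-t_\ell/4\big)\ge\tfrac12t_B\|A\|.$$

This proves (10).

Now let $x\in\Sigma_s$ and $\|b-Ax\|_2\le\tau$. Problem (2) has a solution by coercivity. Every solution satisfies $R_s(\hat x)\le R_s(x)$ and $\|A(\hat x-x)\|_2\le2\tau$. Hence (10) gives stability with $K=4/t_B=2^{6n^2B+2}$.

Finally, $6n^2B+2\le B^2\le2^B$ and $G\le F_2^{(2)}(2n)$. Applying (3) repeatedly in the last step, we obtain

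$$K\le F_{2n}^{(5)}(2n)\le F_{2n}^{(n+5)}(1)=F_{2n+1}(n+5)\le\mathrm{Ack}(3n+3).\qquad∎$$

## V. Optimal Noise Amplification for Gaussian Matrices

Let $A$ have independent standard normal entries, and suppose that $m/n\to\delta\in(0,1)$ and $s/n\to\rho\in(0,1)$. The Donoho–Tanner curve is

$$\psi(\rho)=\inf_{t\ge0}\Big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|Z|-t)_+^2\Big\},\qquad Z\sim\mathcal N(0,1).$$

We use the following known fact [5, Theorem II and Proposition 4.5]. If $\delta<\psi(\rho)$, then the probability that BP recovers a fixed vector with exactly $s$ nonzero entries tends to 0.

Let $K^*(A,s)$ be the infimum of all $K$ for which some grouping penalty is $K$-stable on $\Sigma_s$. Since $\psi(\rho)/\rho\to\infty$ as $\rho\downarrow0$, the range in the next theorem is nonempty for all small $\rho$.

**Theorem 14.** *Let $2\rho<\delta<\psi(\rho)$. There is $c=c(\rho,\delta)>0$ such that, with probability tending to 1,*

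$$\mathrm{Ack}(\lfloor cn\rfloor)\le K^*(A,s)\le\mathrm{Ack}(3n+3).$$

*The lower bound holds for every $\delta<\psi(\rho)$.*

*Proof.* The upper bound is Theorem 13.

The function $\psi$ is concave, and hence continuous on $(0,1)$. Choose $\rho'<\rho$ with $\delta<\psi(\rho')$. With probability tending to 1, BP fails at a fixed vector with $\lfloor\rho'n\rfloor$ nonzero entries. On this event, Theorem 9 shows that every admissible $K$ satisfies

$$640\big(\mathrm{Ack}^{-1}(nK)+32\big)>s-\lfloor\rho'n\rfloor.$$

Put $c=(\rho-\rho')/1280$ and $k=\lfloor cn\rfloor$. For large $n$ we obtain $nK>\mathrm{Ack}(k+1)$. For $k\ge3$,

$$\mathrm{Ack}(k+1)=F_k(4)=F_{k-1}(\mathrm{Ack}(k))\ge2^{\mathrm{Ack}(k)}\ge\mathrm{Ack}(k)^2.$$

Since $\mathrm{Ack}(k)\ge n$ for large $n$, it follows that $K\ge\mathrm{Ack}(k)$. ∎

**Remark 15.** In this range $R_s$ gains $\Omega(n)$ nonzero entries over BP, with $\mathrm{Ack}^{-1}(nK)\le3n+4$. The order of $\nu$ in Theorem 9 therefore cannot be improved. The measurements themselves are well conditioned on sparse vectors. For $\delta>2\rho$, with probability tending to 1, the least singular value of every $m\times2s$ submatrix exceeds a fixed positive multiple of $\|A\|$ [20]. The $\ell_0$ penalty is then $K$-stable on $\Sigma_s$ with $K$ independent of $n$. The growth in Theorem 14 is thus due to the grouping requirement.

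## VI. Conclusion

This work determined how far the two aims behind DCEN can be combined in one penalty. Without noise they are compatible, since a grouping penalty can recover all $s$-sparse vectors from $2s$ measurements. With noise, the gain over BP is at most of order $\mathrm{Ack}^{-1}(nK)$, and this order is attained. In particular, no grouping penalty whose noise amplification is bounded by a primitive recursive function of $n$ crosses the Donoho–Tanner curve.

The numerical constants have not been optimized, and the penalty (8) is meant to establish sharpness rather than to be used in computation. It remains open whether the Ackermann lower bound also holds for a single random signal drawn independently of the matrix.

## References

[1] L. Yu and N. Huang, "Difference-of-convex elastic net for compressed sensing," arXiv:2512.23134, 2025.

[2] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

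[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[5] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[6] R. Chartrand, "Exact reconstruction of sparse signals via nonconvex minimization," *IEEE Signal Process. Lett.*, vol. 14, 2007.

[7] P. Yin, Y. Lou, Q. He, and J. Xin, "Minimization of $\ell_{1-2}$ for compressed sensing," *SIAM J. Sci. Comput.*, vol. 37, 2015.

[8] H. Zou and T. Hastie, "Regularization and variable selection via the elastic net," *J. R. Stat. Soc. B*, vol. 67, 2005.

[9] H. D. Bondell and B. J. Reich, "Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR," *Biometrics*, vol. 64, 2008.

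[10] M. A. T. Figueiredo and R. D. Nowak, "Sparse estimation with strongly correlated variables using ordered weighted $\ell_1$ regularization," arXiv:1409.4005, 2014.

[11] J. Huang, P. Breheny, S. Lee, S. Ma, and C.-H. Zhang, "The Mnet method for variable selection," *Statist. Sinica*, vol. 26, 2016.

[12] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, 2022.

[13] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540, 2021.

[14] T. Fritz and N. Rivera, "Dynamics from iterated averaging," arXiv:2508.21416, 2025.

[15] M. Coviello Gonzalez and M. Chrobak, "Towards a theory of mixing graphs: A characterization of perfect mixability," arXiv:1806.08875, 2018.

[16] W. Thies, J. P. Urbanski, T. Thorsen, and S. Amarasinghe, "Abstraction layers for scalable microfluidic biocomputing," *Nat. Comput.*, vol. 7, 2008.

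[17] J. Erickson, G. Nivasch, and J. Xu, "Fusible numbers and Peano arithmetic," *Log. Methods Comput. Sci.*, vol. 18, 2022.

[18] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv preprint, 2019.

[19] D. Figueira, S. Figueira, S. Schmitz, and P. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's lemma," in *Proc. LICS*, 2011.

[20] J. D. Blanchard, C. Cartis, and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?" *SIAM Rev.*, vol. 53, 2011.
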